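# On the almost polynomial inapproximability of the maximum feasible subsystem problem with interval matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the problem MRFS we are given $m$ constraints $\ell_i\le a_i^Tx\le u_i$ with $a_i\in\{0,1\}^n$, and we look for a vector $x\ge0$ satisfying as many of them as possible. Elbassioni, Raman, Ray and Sitters gave good approximation algorithms that violate the constraints slightly, and asked whether a polylogarithmic ratio is possible without violations. We answer both parts of their question.

1. For interval matrices, MRFS is NP-hard to approximate within $m^{c/\log\log m}$, for an absolute constant $c>0$. This holds even if all constraints are equations with integer right-hand sides at most $2n$, and one variable occurs in all of them.

2. For general 0/1-matrices with polynomially bounded integer right-hand sides, MRFS has no polynomial-time $m^{1-\epsilon}$-approximation for any $\epsilon>0$, unless $NP\subseteq BPP$. The exponent is optimal.

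For the first result we construct two-prover games for NP that have polynomial size $S$, $O(\log\log S)$ rounds, perfect completeness and error $S^{-\Omega(1/\log\log S)}$.

## 1 Introduction

When a system of linear constraints is infeasible, it is natural to ask for a largest subsystem that can be satisfied. Elbassioni, Raman, Ray and Sitters [10] studied this problem for two-sided constraints with 0/1-coefficients and non-negative variables, under the name MRFS. They paid particular attention to *interval matrices*, in which the ones of each row are consecutive. Here we assign lengths to the edges of a path, and each constraint bounds the length of a subpath. This case is closely related to pricing the segments of a highway.

An $(\alpha,\beta)$-approximation satisfies at least $OPT/\alpha$ constraints after all upper bounds have been multiplied by $\beta$. For constant $\beta>1$ the problem is by now well understood. For $\beta=1$, the paper [10] closes by asking whether any polylogarithmic ratio can be achieved, either for general 0/1-matrices or for *cliques*, that is, interval matrices whose rows all contain a common variable. We show that both cases are much harder than this.

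### 1.1 Related work

Amaldi and Kann [1] began the study of the approximability of maximum feasible subsystems. For equations with arbitrary coefficients, Feige and Reichman [11] ruled out the ratio $m^{1-\epsilon}$ unless $NP\subseteq BPP$, and Halldórsson [13] obtained the ratio $O(m/\log m)$.

Let $L=\max_i\ell_i$. For 0/1-matrices, a polynomial lower bound was proved in [10], and Chalermsook, Laekhanukit and Nanongkai [6] made its exponent tight. This approach needs exponentially large $L$. Indeed, it tolerates constant violations, and with such violations the ratio $O(\log(nL))$ is achievable [10]. For polynomial $L$, the lower bound of [10] is a small power of $\log n$.

For interval matrices, [10] gives a $(\sqrt{OPT}\log n,1)$-approximation and proves APX-hardness, already for cliques. Grandoni and Rothvoss [12] gave a polynomial-time $(1+\epsilon,1+\epsilon)$-approximation for every fixed $\epsilon>0$. Difference equations become interval constraints once large offsets are added to the variables. For such equations, O'Donnell, Wu and Zhou [18] excluded every constant ratio under the Unique Games Conjecture, a proof of which was recently announced [19].

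Strong lower bounds for constraints on two variables usually start from one-round two-prover games (Label Cover). For those games, the best published NP-hardness factor that we know of is an arbitrary power of the logarithm of the size [9, 17]. Dinur, Harsha and Kindler [8], building on [7], reach error $n^{-1/(\log\log n)^{O(1)}}$ in polynomial size, but they use $O(\log\log n)$ provers. An interval has only two end-points, so we can afford only two.

### 1.2 Our results

Our main result, Theorem 4.1, is that MRFS on cliques is NP-hard to approximate within $m^{c/\log\log m}$. This remains true with violation $\beta=1+\frac1{3n}$. If NP does not have subexponential algorithms, the factor grows to $m^{c/\log\log\log m}$. For general 0/1-matrices with polynomial $L$, Theorem 3.1 gives the optimal exponent, assuming $NP\not\subseteq BPP$.

| Matrices | Ratio with $\beta=1+\epsilon$ | Ratio with $\beta=1$ | New lower bound, $\beta=1$ | Assumption |
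|---|---|---|---|---|
| General 0/1 | $O(\log(nL))$ [10] | $O(m/\log m)$ [13] | $m^{1-\epsilon}$ | $NP\not\subseteq BPP$ |
| Interval | $1+\epsilon$ [12] | $\sqrt m\log n$ [10] | $m^{c/\log\log m}$ | $P\ne NP$ |
| | | | $m^{c/\log\log\log m}$ | $NP\not\subseteq SUBEXP$ |

*Table 1: Polynomial-time approximability of MRFS for polynomially bounded $L$ and fixed $\epsilon>0$. The lower bounds for interval matrices hold for cliques.*

The proof of the main result has two parts. First, we show that a clique can simulate a two-prover game with *many rounds*. The condition $x\ge0$ makes the partial sums of $x$ monotone, and monotonicity prevents an early answer from depending on a later question. Second, we show that $O(\log\log n)$ rounds let two provers reach almost polynomially small error.

The construction of the games uses several known ideas. The repeated degree reduction comes from [7, 8], and our way of making the errors of the rounds add up follows the distributional soundness of [8]. The arithmetization of 3-colouring follows Ben-Sasson and Sudan [5]; see also [2]. Two provers who take turns, each committing to the data that would open the other's last commitment, appear in relativistic bit commitment [16]. The new point is that the whole degree reduction can be carried out by two such provers.

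Section 2 contains definitions and the two results that we quote. Section 3 treats general 0/1-matrices and Section 4 treats interval matrices; the two are independent. Section 5 lists what remains open.

## 2 Notation and Preliminaries

We write $[t]=\{1,\dots,t\}$ and $SUBEXP=\bigcap_{\delta>0}DTIME(2^{n^\delta})$. Logarithms are to base 2. The degree of a polynomial is its total degree unless stated otherwise.

As in [10], an instance of MRFS is a multiset of $m$ constraints in $n$ variables, and $OPT$ is the largest number of them satisfied by one $x\ge0$. All our instances are unweighted and consist of equations, that is, $\ell=u$. An equation is *nearly satisfied* if its two sides differ by less than $1/2$.

We use the following form of the multi-prover model of [4].

**Definition 2.1.** A *game* with rounds $0,\dots,k$ consists of a finite set $\Omega$ of seeds, finite message sets $E_i$, finite answer sets $\Sigma_i$, maps $e_i:\Omega\to E_i$, and, for each seed, a set of accepted answer vectors $(a_0,\dots,a_k)$.

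One prover plays the even rounds and the other plays the odd rounds. Thus a *strategy* specifies each $a_i$ as a function of $(e_i,e_{i-2},e_{i-4},\dots)$. The *value* of the game is the largest acceptance probability of a strategy, for a uniformly random seed. Its *size* is $|\Omega|\prod_i|E_i||\Sigma_i|$.

The game is *uniform* if $(e_0,e_2,\dots)$ is uniformly distributed on $E_0\times E_2\times\cdots$, and $(e_1,e_3,\dots)$ is uniformly distributed on $E_1\times E_3\times\cdots$.

The first result that we quote says that NP has proofs of arbitrarily small amortized free bit complexity.

**Proposition 2.1.** ([15, 20]) *For every positive integer $K$ there are an integer $w$ and a number $\gamma\in\{\frac12,\frac14,\frac18,\dots\}$ for which the following is NP-hard. Given a list of conjunctions, each with at most $w$ literals on distinct Boolean variables, distinguish the case where some assignment satisfies at least a $\gamma$ fraction of them from the case where no assignment satisfies more than a $\gamma^K$ fraction.*

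To obtain this form, take the verifier of [20] with $f$ free bits, completeness at least $1/2$ and soundness error $2^{-\Omega(f^2)}$, for a large constant $f$. List the accepting answer patterns of all random strings, and put $\gamma=2^{-f-1}$. We may assume that there are at least half as many patterns as random strings, since otherwise the input is a no-instance.

The second result is the line-versus-point test, first analysed for small agreement by Arora and Sudan [3].

**Proposition 2.2.** ([14, Theorem 1.5]) *There is a constant $\vartheta\in(0,1]$ with the following property. Let $f:\mathbb F_q^\kappa\to\mathbb F_q$ and $\eta>(D/q)^\vartheta$. Suppose that each line carries a univariate polynomial of degree at most $D$, and that the polynomial of a random line agrees with $f$ at a random point of that line with probability at least $3\eta$. Then some polynomial of degree at most $D$ agrees with $f$ on at least a $2\eta$ fraction of $\mathbb F_q^\kappa$.*

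## 3 MRFS with general 0/1-matrices

**Theorem 3.1.** *Let $\epsilon>0$. Unless $NP\subseteq BPP$, there is no polynomial-time $(m^{1-\epsilon},1)$-approximation algorithm for MRFS, even if $\ell=u$ is integral, $n\le m$ and $L\le m^2$.*

As in [11], we amplify a constant gap by sampling sums of equations. Since large coefficients are not available, we use random tags to prevent cancellation.

*Proof.* Fix $K\ge6$ with $\frac1{K-2}+\frac2K<\epsilon$, and take an instance of size $\nu$ from Proposition 2.1. Put $B=\gamma^{-K}$ and $\Theta=wB$. Let $T=O(\log\nu)$ be the least integer with
$$m:=(B/4)^T\ge\nu^K.$$
There is an unknown $x_{j,v,\iota,\tau}$ for each $0\le j<T$, Boolean variable $v$, index $\iota\in\{1,2\}$ and *tag* $\tau\in[\Theta]$. Thus $n=O(\nu\log\nu)$.

A *random equation* is drawn as follows. For each $j$, independently choose a uniform conjunction $C_j$ from the list. For each literal "$v=a$" of $C_j$, where $a\in\{0,1\}$, and each $\iota$, choose an independent uniform tag $\tau=\tau(j,v,\iota)$. The equation is $\sum_jW_j=0$, where
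$$W_j=\sum_{(v=a)\in C_j}\ \sum_{\iota=1}^2\left(x_{j,v,\iota,\tau}-a\tau B^j\right).$$
It has 0/1-coefficients. Its right-hand side is a non-negative integer at most $2w\Theta B^T$, which is at most $m^2$ for large $\nu$. The instance consists of $m$ independent random equations.

Suppose first that an assignment $a^*$ satisfies a $\gamma$ fraction of the list. Then $x_{j,v,\iota,\tau}=a^*(v)\tau B^j$ satisfies a random equation with probability at least $\gamma^T\ge m^{-1/(K-2)}$. Hence $OPT\ge\frac12m^{1-1/(K-2)}$ with probability $1-o(1)$.

Suppose now that no assignment satisfies more than a $1/B$ fraction. We claim that every fixed real vector $x$ satisfies a random equation with probability at most $1/m$. The equations satisfied by $x$ have a common rational solution, so we may assume that $Dx$ is integral for a positive integer $D$. Write $\mathrm e(t)=e^{2\pi it}$, and let $\theta$ be uniform in $[0,D)$. As the $W_j$ are independent,
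$$\Pr\Big[\sum_jW_j=0\Big]=\mathbb E_\theta\prod_j\mathbb E\,\mathrm e(\theta W_j).\tag{3.1}$$

Call $j$ *good* for $\theta$ if the $(j+1)$-st base-$B$ digit of $\theta$ after the point is neither $0$ nor $B-1$. These events are independent, and each fails with probability $2/B$.

Fix $\theta$ and a good $j$. The number $\theta B^j$ is at distance at least $1/B$ from the integers. Summing a geometric series gives
$$|\mathbb E_\tau\,\mathrm e(\theta B^j\tau)|\le \frac B{2\Theta}=\frac1{2w}.$$
So the Gram matrix of the two unit vectors $\tau\mapsto\mathrm e(\theta a\tau B^j)$, $a\in\{0,1\}$, has norm at most $1+\frac1{2w}$. Consequently the numbers
$$f_{v,\iota}(a)=\mathbb E_\tau\,\mathrm e\big(\theta x_{j,v,\iota,\tau}-\theta a\tau B^j\big)$$
satisfy $|f_{v,\iota}(0)|^2+|f_{v,\iota}(1)|^2\le1+\frac1{2w}$.

Put $p_v(a)=|f_{v,1}(a)f_{v,2}(a)|/(1+\frac1{2w})$. By Cauchy–Schwarz, $p_v(0)+p_v(1)\le1$. We can therefore assign the Boolean variables independently so that $v=a$ has probability at least $p_v(a)$. In expectation, this assignment satisfies at most a $1/B$ fraction of the list. Thus
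$$|\mathbb E\,\mathrm e(\theta W_j)|\le\Big(1+\frac1{2w}\Big)^w\,\mathbb E_{C}\prod_{(v=a)\in C}p_v(a)\le\frac2B.$$
For the other $j$ we use the bound 1. Then (3.1) is at most $(2/B+2/B)^T=1/m$, as claimed.

There are $2^{O(\log^2\nu)}$ possible equations. The set of those satisfied by a given $x$ consists of all possible equations in the linear span of at most $n$ of them. Hence only $2^{O(\nu\log^3\nu)}$ such sets occur. By the claim, each of them receives $\nu^2$ or more of the $m$ samples with probability at most $1/(\nu^2)!$. So with probability $1-o(1)$ we have $OPT<\nu^2\le m^{2/K}$.

For large $\nu$, the ratio between the two cases exceeds $m^{1-\epsilon}$. ∎

## 4 Maximum feasible subsystems with interval matrices

We now state the main result.

**Theorem 4.1.** *There is a constant $c>0$ such that the following hold for MRFS on interval matrices representing a clique, with $\ell=u$ integral and $L\le2n$. Let $\beta=1+\frac1{3n}$.*

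*(i) Unless $P=NP$, there is no polynomial-time $(m^{c/\log\log m},\beta)$-approximation algorithm.*

*(ii) Unless $NP\subseteq SUBEXP$, there is no polynomial-time $(m^{c/\log\log\log m},\beta)$-approximation algorithm.*

*In particular, both statements hold with $\beta=1$.*

It follows from the next two theorems, which are proved in Sections 4.1 and 4.2.

**Theorem 4.2.** *Given a uniform game with rounds $0,\dots,k$ and size $S$, and an integer $G\ge2$, one can construct in time $\mathrm{poly}(S,G^{k+1})$ a number $M$ and a clique instance of MRFS, consisting of equations with integer right-hand sides less than $3n/2$, such that:*

*(i) if the game has value 1, then $OPT\ge(1-2(k+1)/G)M$;*

*(ii) if the game has value $\epsilon$, then every $x\ge0$ nearly satisfies at most $(\epsilon+22(k+1)/G)M$ equations.*

**Theorem 4.3.** *There are constants $\zeta\in(0,1)$ and $q_0$ with the following property. Let $\mu\ge1$ and $h\ge2$ be integers, let $\Gamma$ be a graph on at most $h^\mu$ vertices, and let $q\ge\max\{q_0,(\mu h)^{140}\}$ be prime. Then one can construct a uniform game with rounds $0,\dots,k$, where $k=O(\log\log(4\mu h))$, whose value is 1 if $\Gamma$ is 3-colourable and at most $q^{-\zeta}$ otherwise. Its size and the construction time are $q^{O(\mu+k)}$.*

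*Proof of Theorem 4.1.* Let $\Gamma$ have $\nu$ vertices, with $\nu$ large. Apply Theorem 4.3, and then Theorem 4.2 with $G=q$. This takes time $q^{O(\mu+k)}$.

If $\Gamma$ is 3-colourable, then $OPT\ge M/2$. Otherwise at most $2q^{-\zeta}M$ equations can be nearly satisfied. The right-hand sides are less than $3n/2$, so an equation satisfied with violation $\beta$ is nearly satisfied. Hence a $(q^{\zeta/2},\beta)$-approximation decides whether $\Gamma$ is 3-colourable.

(i) Take $\mu=\lceil\log\log\nu\rceil$, $h=\lceil\nu^{1/\mu}\rceil$, and the least admissible prime $q$. Then $q=\nu^{\Theta(1/\mu)}$ and $k=O(\mu)$. So the reduction is polynomial, and $m\le\nu^C$ for a constant $C$. The function $t^{1/\log\log t}$ is eventually increasing. For small enough $c$ we therefore get
$$m^{c/\log\log m}\le\nu^{cC/\log\log\nu}\le q^{\zeta/2}.$$

(ii) Given $\delta>0$, take $\mu=1$, $h=\nu$, and the least prime $q\ge2^{\nu^\delta}$. The time and $m$ are at most $m^*=q^{C\log\log\nu}$, with $C$ independent of $\delta$. For large $\nu$ we have $\log\log\log m^*\ge\frac12\log\log\nu$. Thus $m^{c/\log\log\log m}\le q^{2cC}\le q^{\zeta/2}$ whenever $c\le\zeta/(4C)$. The algorithm would then decide 3-colourability in time $2^{O(\nu^\delta\log\log\nu)}$ for every $\delta>0$. ∎

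The parameters in (i) give the games described in the abstract.

### 4.1 Proof of Theorem 4.2

Consider $n=2N$ non-negative variables, arranged in the order $x_{N-1},\dots,x_0,x'_0,\dots,x'_{N-1}$. Put
$$X_p=x_0+\dots+x_p,\qquad Y_{p'}=x'_0+\dots+x'_{p'}.$$
Then $X_p+Y_{p'}$ is a sum of consecutive variables, and it contains $x_0$. Conversely, any two non-negative non-decreasing sequences $X,Y$ arise in this way. It therefore suffices to write equations for the sums $X_p+Y_{p'}$ of two such sequences.

**Positions.** Identify $\Sigma_i$ with $\{0,\dots,|\Sigma_i|-1\}$, and put
$$T_i=(G|\Sigma_i|)^2,\qquad P_i=G^2T_i|\Sigma_i|.$$
A *position* is a string of digits
$$(e_0,\tau_0,d_0,\ e_1,\tau_1,d_1,\ \dots,\ e_k,\tau_k,d_k).$$
Its level $i$ consists of a *message* $e_i\in E_i$, a *tag* $\tau_i\in[T_i]$ and a *filler* $d_i\in[P_i]$. Order the positions lexicographically and identify them with $0,\dots,N-1$. Note that $N\le S^5G^{6(k+1)}$.

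An *$i$-block* is the set of positions with given digits up to and including $\tau_i$. An *$i$-window* is the set of positions with given digits up to and including $d_i$. Both are intervals. Let $\lambda_i$ be the length of an $i$-window and $\Lambda_i=P_i\lambda_i$ the length of an $i$-block.

The answer of round $i$ will be written at scale $\sigma_i=G\lambda_i$. We have $T_i|\Sigma_i|\sigma_i=\Lambda_i/G$ and $\Lambda_{i+1}\le\lambda_i$. Downward induction on $i$ now gives, for all tags $\tau_j$ and answers $a_j$,
$$\sum_{j>i}\tau_ja_j\sigma_j\le\frac{\sigma_i}4,\qquad\sum_{j\ge i}\tau_ja_j\sigma_j<\frac{\Lambda_i}G.\tag{4.1}$$

**Equations.** A *sample* is a triple $(\rho,p,p')$, where $\rho$ is a seed, the position $p$ has message $e_i(\rho)$ at every even level $i$, and the position $p'$ has message $e_i(\rho)$ at every odd level $i$. All other digits of $p$ and $p'$ are *free*. Let $M$ be the number of samples.

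In a uniformly random sample, the seed and the free digits are uniform and independent. Since the game is uniform, each of $p$ and $p'$ is a uniformly random position.

Given a sample, let $\tau_i$ denote the level-$i$ tag of $p$ for even $i$, and of $p'$ for odd $i$. For each sample and each answer vector $a$ accepted for $\rho$, we include the equation
$$X_p+Y_{p'}=p+p'+\sum_{i=0}^k\tau_ia_i\sigma_i.\tag{4.2}$$
By (4.1), the right-hand sides are less than $3N-1$, and those belonging to one sample are distinct integers. So at most one equation of each sample is nearly satisfied. The construction takes the stated time.

*Proof of (i).* Fix a strategy of value 1. For a position $p$, put $\varphi(p)=\sum_{i\text{ even}}\tau_ia_i\sigma_i$, where $a_i$ is the strategy's answer to the messages $e_i,e_{i-2},\dots$ in $p$. The term of level $i$ is constant on each $i$-block. Define
$$X_p=\max_{t\le p}\,(t+\varphi(t)),$$
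and define $Y$ in the same way from the odd rounds. Both sequences are non-negative and non-decreasing.

Call $p$ *safe* if, for every $i$, at least $\Lambda_i/G$ positions of its $i$-block precede it. At most a $(k+1)/G$ fraction of the positions are unsafe.

Let $p$ be safe and $t<p$. If $t$ lies in the $k$-block of $p$, then $\varphi(t)=\varphi(p)$. Otherwise let $i$ be least such that $t$ lies outside the $i$-block of $p$. By (4.1),
$$\varphi(t)-\varphi(p)<\Lambda_i/G<p-t.$$
Hence $X_p=p+\varphi(p)$, and the same argument applies to $Y$. So every sample with two safe positions has a satisfied equation. ∎

In the other direction, an answer in (4.2) might be split between $X$ and $Y$. The tags prevent this, because they let us read the answer as a slope, which does not change when a constant is added.

**Lemma 4.1.** *Let $\Sigma\subseteq\mathbb Z$ be non-empty. For every $F:[T]\to\mathbb Z$ there is a map $\mathrm{dec}_F:[T]\to\Sigma$ such that, for all $a\in\Sigma$ and $b\in\mathbb Z$, at most $2\sqrt T$ values $\tau$ satisfy both $F(\tau)=a\tau+b$ and $\mathrm{dec}_F(\tau)\ne a$.*

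*Proof.* Two of the sets $\{\tau:F(\tau)=a\tau+b\}$ with different pairs $(a,b)$ share at most one element. While one of these sets has more than $\sqrt T$ unassigned elements, select it and assign its slope $a$ to those elements. At most $\sqrt T$ sets are selected. When the process stops, every set has at most $\sqrt T$ unassigned elements, and at most $\sqrt T$ elements assigned through other sets. Complete the map arbitrarily. ∎

*Proof of (ii).* Let $X,Y$ be non-negative and non-decreasing. Truncating them at $3N$ preserves monotonicity and all nearly satisfied equations, so assume that they are at most $3N$. Put $\varphi(p)=X_p-p$ and $\psi(p')=Y_{p'}-p'$. Let $p|_i$ be the first position of the $i$-window containing $p$.

The increases of $X$ inside the $N/\lambda_i$ windows of level $i$ sum to at most $3N$. For a uniform position $p$, it follows that
$$\mathbb E\,|\varphi(p)-\varphi(p|_i)|\le3\lambda_i+\lambda_i=4\sigma_i/G.$$
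The same holds for $\psi$. Call a sample *smooth* if, for all $i$,
$$|\varphi(p)-\varphi(p|_i)|\le\sigma_i\quad\text{and}\quad|\psi(p')-\psi(p'|_i)|\le\sigma_i.$$
By Markov's inequality, at most an $8(k+1)/G$ fraction of the samples are not smooth.

We next decode answers $\hat a_i$ from a sample. We describe even $i$; for odd $i$, exchange $(p,\varphi)$ with $(p',\psi)$ throughout. Let the tag $\tau_i$ vary while the other digits of $p$ stay fixed, and put
$$F_i(\tau_i)=\lfloor\varphi(p|_i)/\sigma_i\rfloor,\qquad\hat a_i=\mathrm{dec}_{F_i}(\tau_i)\in\Sigma_i.$$
The answer $\hat a_i$ depends only on the digits of $p$ at levels $0,\dots,i$. So for each choice of the free digits, the $\hat a_i$ form a strategy for the game. Hence $\hat a$ is accepted in at most an $\epsilon$ fraction of the samples.

Define
$$\theta_i=\frac1{\sigma_i}\Big(\sum_{j<i}\tau_j\hat a_j\sigma_j-\psi(p'|_i)\Big).$$
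Say that level $i$ *errs* if some $a\in\Sigma_i\setminus\{\hat a_i\}$ satisfies
$$F_i(\tau_i)-a\tau_i\in(\theta_i-4,\ \theta_i+3].$$
Fix the whole sample except $\tau_i$. This fixes the function $F_i$ and the number $\theta_i$. The interval above contains seven integers. By Lemma 4.1, level $i$ errs with probability at most $7|\Sigma_i|\cdot2\sqrt{T_i}/T_i=14/G$.

Finally, take a smooth sample in which no level errs, and suppose that its equation for the answer vector $a$ is nearly satisfied. We show by induction that $a=\hat a$. Assume that $a_j=\hat a_j$ for all $j<i$. By (4.2), smoothness and (4.1),
$$\Big|\varphi(p|_i)+\psi(p'|_i)-\sum_{j\le i}\tau_ja_j\sigma_j\Big|\le2\sigma_i+\frac{\sigma_i}4+\frac12\le3\sigma_i.$$
Thus $F_i(\tau_i)-a_i\tau_i\in(\theta_i-4,\theta_i+3]$. Since level $i$ does not err, $a_i=\hat a_i$.

In particular, $\hat a$ is accepted in this sample. So the fraction of samples with a nearly satisfied equation is at most $\epsilon+(8+14)(k+1)/G$. ∎

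### 4.2 Proof of Theorem 4.3

Let $\mathbb F=\mathbb F_q$. The idea of the game is as follows. One prover holds a polynomial and reports its value at a random point. The other prover is then shown a surface through that point, without being told where the point lies on it. He restricts the polynomial to the surface, rewrites it in four variables with much smaller degree, and reports a value of the new polynomial at a random point. Then the roles are exchanged. When the degree has become constant, the last polynomial is sent in full.

We begin with the lemma that analyses one exchange. Put $\eta=q^{-\vartheta/5}$, with $\vartheta$ from Proposition 2.2. Throughout, $q$ exceeds a sufficiently large absolute constant $q_0$.

**Lemma 4.2.** *Let $\kappa\ge2$ and $D,w\ge1$ be integers with $(w+1)D\le\sqrt q$, and let $\mathbb F'=\mathbb F\setminus\{0,\dots,w\}$. For every $f:\mathbb F^\kappa\to\mathbb F$ there are polynomials $g_{f,y}$, $y\in\mathbb F^\kappa$, of degree at most $D$, with the following property.*

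*Let $C:\mathbb F\to\mathbb F^\kappa$ be a polynomial curve and $Z$ a polynomial without roots in $\mathbb F'$, both of degree at most $w$. For all $b,b'\in\mathbb F^\kappa$, let $W_{b,b'}(s,t)$ be a polynomial of degree at most $D$. Choose $b,b'\in\mathbb F^\kappa$ and $z\in\mathbb F'\times\mathbb F$ uniformly and independently, and put*
$$\pi(s,t)=C(s)+Z(s)(b+tb'),\qquad y=\pi(z).$$
*Then*
$$\Pr\big[f(y)=W_{b,b'}(z)\ \text{ and }\ g_{f,y}\circ\pi\ne W_{b,b'}\text{ as polynomials}\big]\le5\eta.$$

*Proof.* Let $\mathcal L$ be the set of polynomials of degree at most $D$ that agree with $f$ on at least an $\eta$ fraction of the points. Two of them agree with each other on at most a $q^{-1/2}$ fraction. If there were $\lceil2/\eta\rceil$ of them, then by inclusion–exclusion their agreement sets with $f$ would cover a fraction at least $2-5\eta^{-2}q^{-1/2}>1$. So $|\mathcal L|\le2/\eta$.

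Call $y$ *covered* if $g(y)=f(y)$ for some $g\in\mathcal L$, and let $g_{f,y}$ be the first such $g$ in a fixed order. For uncovered $y$, put $g_{f,y}=0$.

We treat the uncovered points by a standard randomization argument. Obtain $f'$ from $f$ by giving the covered points independent uniform values. A fixed polynomial agrees with $f'$ on $\eta q^\kappa$ or more covered points with probability at most
$$\big(e/(\eta q)\big)^{\eta q^\kappa}\le q^{-\eta q^\kappa/2}.$$
There are at most $q^{(D+1)^\kappa}$ polynomials of degree at most $D$, and $(D+1)^\kappa\le q^{\kappa/2}<\eta q^\kappa/2$. So we can fix $f'$ such that this happens for none of them.

Every polynomial of degree at most $D$ also agrees with $f'$ on fewer than $\eta q^\kappa$ uncovered points, by the definition of $\mathcal L$. Its total agreement with $f'$ is therefore less than $2\eta$.

Condition on the first coordinate $s$ of $z$ and on $b'\ne0$. Then $t\mapsto\pi(s,t)$ parametrizes a uniformly random line, and $y$ is a uniform point of that line. The polynomial $W_{b,b'}(s,\cdot)$ agrees with $f'$ on the line no more often than the best polynomial of degree at most $D$ does. By Proposition 2.2, $f'(y)=W_{b,b'}(z)$ has conditional probability less than $3\eta$. As $\Pr[b'=0]\le\eta$, we obtain
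$$\Pr\big[y\text{ is uncovered and }f(y)=W_{b,b'}(z)\big]\le4\eta.$$

Now suppose that $y$ is covered and the event in the lemma occurs. Then, for some $g\in\mathcal L$, the polynomial $g\circ\pi-W_{b,b'}$ is non-zero and vanishes at $z$. Its degree is at most $(w+1)D\le\sqrt q$, and $|\mathbb F'|\ge q/2$. By the Schwartz–Zippel lemma, this has probability at most $(2/\eta)(2/\sqrt q)\le\eta$. ∎

**Arithmetization.** Fix $H\subseteq\mathbb F$ with $|H|=h$, and let $Z_H(t)=\prod_{\alpha\in H}(t-\alpha)$. After adding isolated vertices, identify the vertex set of $\Gamma$ with $H^\mu$. Write points of $\mathbb F^{2\mu}$ as $r=(r',r'')$, with $r',r''\in\mathbb F^\mu$. Let $A(r)$ be the polynomial of individual degrees less than $h$ that agrees on $H^{2\mu}$ with the adjacency matrix of $\Gamma$.

Choose a non-square $\xi\in\mathbb F$ and put
$$\Phi(\alpha,\alpha')=\big[\alpha(\alpha-1)(\alpha-2)\big]^2-\xi\big[((\alpha-\alpha')^2-1)((\alpha-\alpha')^2-4)\big]^2.$$
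This polynomial has degree 8. It vanishes exactly when $\alpha\in\{0,1,2\}$ and $\alpha-\alpha'\in\{\pm1,\pm2\}$. For a polynomial $g$ in $2\mu+1$ variables, define
$$\Delta_g(r)=A(r)\,\Phi\big(g(0,r',\mathbf 0),\,g(0,r'',\mathbf 0)\big)-\sum_{j=1}^{2\mu}Z_H(r_j)\,g(j,r).$$

**Lemma 4.3.** *If $\Gamma$ is 3-colourable, then $\Delta_g=0$ for some $g$ of degree at most $d:=12\mu h$. Conversely, if $\Delta_g=0$ for some polynomial $g$, then $\Gamma$ is 3-colourable.*

*Proof.* Extend a colouring by $0,1,2$ to a polynomial $\chi$ of individual degrees less than $h$. The polynomial $A(r)\Phi(\chi(r'),\chi(r''))$ has degree at most $10\mu h$ and vanishes on $H^{2\mu}$. Divide it successively by the $Z_H(r_j)$. The remainder has individual degrees less than $h$ and vanishes on $H^{2\mu}$, so it is zero. The polynomial thus equals $\sum_jZ_H(r_j)Q_j(r)$ with $\deg Q_j\le10\mu h$. Interpolating in the first variable gives $g$ with $g(0,r)=\chi(r')$ and $g(j,r)=Q_j(r)$ for $j\in[2\mu]$. Its degree is at most $10\mu h+2\mu\le d$.

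Conversely, the sum in $\Delta_g$ vanishes on $H^{2\mu}$. Evaluating $\Delta_g=0$ at the edges, in both orientations, shows that $r'\mapsto g(0,r',\mathbf 0)$ properly 3-colours the non-isolated vertices. ∎

**Parameters.** Put $w=2\mu+2$ and $\mathbb F'=\mathbb F\setminus\{0,\dots,w\}$. Let $k$ be least with $B:=2^{2^{k-1}}\ge dw$. Then $k\ge4$ and $B\le(dw)^2\le(\mu h)^{14}$, so $B^5\le\sqrt q$. For $2\le i\le k$, put
$$h_i=4\cdot2^{2^{k-i}},\qquad\Psi_i(s,t)=(s,s^{h_i},t,t^{h_i}).$$
Thus $h_2^2=16B$, $h_{i+1}^2=4h_i$ and $h_k=8$. Writing exponents in base $h_i$ shows that every bivariate polynomial of individual degrees less than $h_i^2$ equals $g\circ\Psi_i$, for a unique four-variate $g$ of individual degrees less than $h_i$.

**The seed.** Let $V_1=\mathbb F^{2\mu+1}$, and $V_i=\mathbb F^4$ for $i\ge2$. The seed consists of the independent uniform choices
$$z_0=r\in\mathbb F^{2\mu},\qquad b_i,b_i'\in V_i,\qquad z_i=(s_i,t_i)\in\mathbb F'\times\mathbb F\qquad(1\le i<k).$$
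Let $Z_1(s)=\prod_{j=1}^w(s-j)$, and let $C_1$ be the curve of degree less than $w$ with
$$C_1(j)=(j,r)\ \ (j\in[2\mu]),\qquad C_1(w-1)=(0,r',\mathbf 0),\qquad C_1(w)=(0,r'',\mathbf 0).$$
For $2\le i\le k$, let $Z_i(s)=s$ and let $C_i$ be the constant curve $\Psi_i(z_{i-1})$. In all cases $C_i$ is determined by $z_{i-1}$. For $1\le i<k$, put
$$\pi_i(s,t)=C_i(s)+Z_i(s)(b_i+tb_i'),\qquad y_i=\pi_i(z_i).$$
Since $Z_i(s_i)\ne0$, we have the following property.

**(B)** When all other coordinates of the seed are fixed, $b_i\mapsto y_i$ is a bijection of $V_i$. It depends only on $z_{i-1}$, $z_i$ and $b_i'$.

**Messages.** The messages are $e_0=z_0$, $e_1=y_1$, $e_2=(b_1,b_1',y_2)$, and
$$e_i=(z_{i-3},\,z_{i-2},\,b'_{i-2},\,b_{i-1},\,b'_{i-1},\,y_i)\qquad(3\le i\le k),$$
where $y_k$ is omitted. The set $E_i$ is the product of the ranges of the entries of $e_i$.

Replace $b_j$ by $y_j$ for all $j$ of one parity. By (B), this is a bijection of the seed space. The messages of that parity are disjoint groups of the new coordinates. Hence the game is uniform.

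For $i\ge1$, define
$$\omega_i=(z_0,\dots,z_{i-2};\ b_1,b_1',\dots,b_{i-1},b'_{i-1}),$$
so that $\omega_1$ is empty. By (B) and induction, the messages $(e_i,e_{i-2},\dots)$ carry exactly the same information as $(\omega_i,y_i)$, or as $\omega_k$ when $i=k$. Note that $\omega_i$ determines $\pi_1,\dots,\pi_{i-1}$ but does not contain $z_{i-1}$.

**Answers and acceptance.** The answer in round 0 is a univariate polynomial $U_1$ of degree less than $w$. In round $i$, for $1\le i<k$, it is an element $v_i\in\mathbb F$. In round $k$ it is a four-variate polynomial $g_k$ of individual degrees less than 8.

From the answers, compute the constants
$$U_{i+1}=\frac{v_i-U_i(s_i)}{Z_i(s_i)}\qquad(1\le i<k),\tag{4.3}$$
which we also regard as constant polynomials. Say that a polynomial $g$ on $V_i$ *meets claim $i$* if $g(C_i(s))=U_i(s)$ at every root $s$ of $Z_i$. The answers are accepted if both of the following hold.

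**(A1)** $A(r)\,\Phi(U_1(w-1),U_1(w))=\sum_{j=1}^{2\mu}Z_H(r_j)\,U_1(j)$.

**(A2)** $g_k$ meets claim $k$.

The seed, the messages and the answers together consist of $O(\mu+k)$ field elements. This gives the stated size and construction time. Observe also that, if $g$ meets claim 1, then (A1) says precisely that $\Delta_g(r)=0$.

**Lemma 4.4.** *If $\Gamma$ is 3-colourable, then the game has value 1.*

*Proof.* Take $g_1$ from Lemma 4.3. Given $g_i$ with $i<k$, let $R_i(s,t)$ be the quotient of $g_i\circ\pi_i$ on division by $Z_i(s)$. Its individual degrees are less than $h_{i+1}^2$. For $i=1$ they are at most $dw\le B$. For $i\ge2$ they are at most $\deg g_i<4h_i$, because $\pi_i$ has degree at most one in each of $s$ and $t$. Let $g_{i+1}$ be the polynomial of individual degrees less than $h_{i+1}$ with $R_i=g_{i+1}\circ\Psi_{i+1}$.

In round 0, answer with the polynomial $U_1$ that interpolates $g_1\circ C_1$ at $1,\dots,w$. In round $i$, for $1\le i<k$, answer $v_i=g_i(y_i)$. In round $k$, answer $g_k$. This is a strategy, since $U_1$ is determined by $r$ and $g_i$ is determined by $\omega_i$.

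The polynomial $g_1$ meets claim 1, so (A1) holds. Suppose that $g_i$ meets claim $i$, where $i<k$. At each root $s$ of $Z_i$ we have $\pi_i(s,t)=C_i(s)$, so the remainder in the division above is $U_i$. That is,
$$g_i\circ\pi_i=U_i+Z_i\cdot(g_{i+1}\circ\Psi_{i+1}).$$
Evaluating at $z_i$ and comparing with (4.3) gives $g_{i+1}(\Psi_{i+1}(z_i))=U_{i+1}$. So $g_{i+1}$ meets claim $i+1$, and (A2) follows by induction. ∎

**Lemma 4.5.** *If $\Gamma$ is not 3-colourable, then the game has value at most $5k\eta+q^{-1/2}$.*

*Proof.* Define degree bounds by $D_k=28$ and $D_i=\deg Z_i+h_{i+1}D_{i+1}$. Then
$$D_i\le D_1\le28w\prod_{j=2}^k(2h_j)=14w\,8^{k-1}B\le14wB^3\le B^4.$$
In particular $(w+1)D_i\le B^5\le\sqrt q$, so Lemma 4.2 applies with $D=D_i$.

Fix a strategy. The answer $U_1$ depends only on $r$. For $1\le i<k$ we have $v_i=f_i(y_i)$, where the function $f_i:V_i\to\mathbb F$ is determined by $\omega_i$. Let $\hat g_i=g_{f_i,y_i}$ be the polynomial of degree at most $D_i$ given by Lemma 4.2, and let $\hat g_k=g_k$. Thus $\hat g_i$ is determined by $(\omega_i,y_i)$, and $\hat g_k$ by $\omega_k$.

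For $1\le i<k$, put
$$W_i(s,t)=U_i(s)+Z_i(s)\,\hat g_{i+1}(\Psi_{i+1}(s,t)).$$
This polynomial has degree at most $D_i$. Let $\mathcal B_i$ be the event that $f_i(y_i)=W_i(z_i)$ and $\hat g_i\circ\pi_i\ne W_i$.

We claim that $\Pr[\mathcal B_i]\le5\eta$. Condition on $z_0$ and on $(b_j,b_j',z_j)$ for all $j<i$. This fixes $f_i$, $C_i$ and $U_i$. If $i+1<k$, condition also on $y_{i+1}$. By (B), $y_{i+1}$ is independent of all seed coordinates with index at most $i$, so $(b_i,b_i',z_i)$ is still uniform. Since $\omega_{i+1}$ does not contain $z_i$, the polynomial $\hat g_{i+1}$ now depends only on $(b_i,b_i')$. The same is then true of $W_i$, and Lemma 4.2 gives the claim.

Suppose that the answers are accepted and that no $\mathcal B_i$ occurs. We show by downward induction that $\hat g_i$ meets claim $i$. For $i=k$ this is (A2). If $\hat g_{i+1}$ meets claim $i+1$, then by (4.3),
$$W_i(z_i)=U_i(s_i)+Z_i(s_i)U_{i+1}=v_i=f_i(y_i).$$
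As $\mathcal B_i$ does not occur, $\hat g_i\circ\pi_i=W_i$. Substituting the roots of $Z_i$ for $s$ shows that $\hat g_i$ meets claim $i$.

In particular $\hat g_1$ meets claim 1, and (A1) gives $\Delta_{\hat g_1}(r)=0$. But $\hat g_1$ depends only on $y_1$, which is independent of $r$ by (B). By Lemma 4.3, the polynomial $\Delta_{\hat g_1}$ is non-zero. Its degree is at most $2\mu h+8D_1\le B^5\le\sqrt q$. So it vanishes at $r$ with probability at most $q^{-1/2}$. Adding the probabilities of the events $\mathcal B_i$ proves the lemma. ∎

Since $k\le\log q$, the bound of Lemma 4.5 is at most $q^{-\vartheta/10}$ when $q_0$ is large enough. This proves Theorem 4.3 with $\zeta=\vartheta/10$, and completes the proof of Theorem 4.1. ∎

## 5 Conclusion

On interval matrices, MRFS has an approximation scheme if any fixed violation is allowed. Without violations, we have shown that it is NP-hard to approximate within an almost polynomial factor, even for cliques. On general 0/1-matrices with polynomial $L$, forbidding violations raises the ratio from logarithmic to almost linear, unless $NP\subseteq BPP$.

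We have not proved a polynomial lower bound for interval matrices, so a gap remains between $m^{c/\log\log m}$ and $\sqrt m\log n$. The factor $\log\log m$ is the number of rounds in our games. By Theorem 4.2, uniform games for NP with a constant number of rounds, polynomial size, perfect completeness and polynomially small error would remove it. It would also be interesting to derandomize the reduction of Theorem 3.1.
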